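# A Low-Rank Optimal Value Function Does Not Give Linear Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reinforcement learning with a generative model when the optimal action-value function $Q^\star$, viewed as a states-by-actions matrix, has low rank. With $n$ states and $n$ actions such a matrix has $O(n)$ parameters, so one hopes to reduce the tabular sample complexity from $n^2$ to $n$. This is known to be possible for small discount factors, at a cost exponential in the horizon, or under further assumptions. Whether low rank of $Q^\star$ suffices in general has remained open. The existing lower bound covers only learners that are forbidden to sample one state-action pair.

We show that it does not suffice. For every discount factor $\gamma$ there are instances with rank two, condition number one and coherence at most $6/\gamma^2$ on which every learner needs $\Omega(n^2)$ samples, even with known transitions. Conversely, we give a polynomial-time algorithm that needs $\tilde O(n)$ samples at rank $d$ and coherence $\mu$ whenever $\gamma\le 1/(56d\sqrt\mu)$. At any fixed rank $d\ge2$, the critical discount factor is therefore $\Theta(\mu^{-1/2})$.

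With horizon $H$ and fixed rank, we show that the complexity is $\min\{n^2,\ n\,\Theta(\mu)^H\}/\varepsilon^2$, up to logarithms and factors polynomial in $\mu$ and $H$. Finally, even if all nonzero singular values at all steps have the largest possible order, $\Omega(n^{3/2})$ samples are necessary at constant rank and horizon $O(\log^2 n)$.

## 1. Introduction

In many control and operations problems, both states and actions are numerous. Without structure, a learner must try every action in every state. One appealing way to avoid this cost is to treat the optimal action-value function as a matrix and to assume that its rank is small. Approximately low rank has been observed in control tasks and Atari games (Yang et al. 2020), and it requires no hand-designed features.

The resulting problem resembles matrix completion, but the entries of $Q^\star$ cannot be observed. Each entry is a reward plus an average of unknown optimal values. Completion errors therefore feed back into the data. This paper determines when that feedback destroys the benefit of low rank.

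### 1.1. Problem setting

We first describe the assumptions and their roles.

**Generative model.** The learner may sample any state-action pair at any time. Our lower bounds thus have nothing to do with the difficulty of reaching a state. They hold even when the transition kernel is given in advance.

**Structure on $Q^\star$ only.** We place no rank condition on the rewards, the transitions, or the value functions of other policies. This is the assumption of Shah et al. (2020).

**Coherence and conditioning.** A matrix with one nonzero entry has rank one and is trivially hard to complete. To exclude such examples, we bound the coherence and the condition number. In our hard instances, $Q^\star$ could be recovered from a nearly linear number of noisy observations of its own entries.

### 1.2. Our approach

Our basic construction hides one reward at an unknown state-action pair. Through the transitions, this reward raises one row and one column of $Q^\star$. We tune it so that the raised row, the raised column and their crossing form an incoherent rank-one block. The reward then changes many entries of $Q^\star$, while the observations change at only two pairs.

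Over a finite horizon, this construction makes $Q^\star$ very small at late steps. A second construction removes that feature. It uses hashing to amplify a hidden signal and absorbs the hash collisions into a well-conditioned matrix of constant rank.

Our algorithm combines value iteration with an adaptive completion step whose error does not depend on the condition number.

Complete proofs appear in the appendices.

## 2. Problem statement

A Markov decision process (MDP) has $S$ states, $A$ actions, a transition kernel $P$, and rewards in $[-1,1]$ with mean $r$. In the *discounted* problem, $Q^\star$ is the unique bounded solution of
$$Q(s,a)=r(s,a)+\gamma\,\mathbb E_{s'\sim P(\cdot\mid s,a)}\max_{a'}Q(s',a').$$
In the *finite-horizon* problem, $P$ and $r$ depend on the step $h\in\{1,\dots,H\}$. We set $Q^\star_{H+1}=0$ and define $Q_h^\star$ from $Q^\star_{h+1}$ by the same formula with $\gamma=1$. We write $V^\star(s)=\max_aQ^\star(s,a)$.

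Learning proceeds as follows.

1. Using its past observations and private randomness, the learner names a pair $(s,a)$, and also a step if the horizon is finite.
2. It receives an independent draw of the reward and the next state.
3. After at most $N$ such calls, it outputs a deterministic policy.

**Notation.** For a matrix $Q$ of rank $d$ with thin singular value decomposition $U\Sigma W^\top$, let
$$\mu(Q)=\max\Big\{\frac Sd\max_s\|U_s\|_2^2,\ \frac Ad\max_a\|W_a\|_2^2\Big\},\qquad \kappa(Q)=\frac{\Sigma_{11}}{\Sigma_{dd}},\qquad \sigma(Q)=\frac{\Sigma_{dd}}{\sqrt{SA}}.$$
These are the coherence, the condition number and the normalized least nonzero singular value. The norm $\|\cdot\|_\infty$ is entrywise. If $\|Q\|_\infty\le B$, then $\kappa\le B/\sigma$ and $\mu d\le B^2/\sigma^2$. *Sign rewards* take values in $\{-1,1\}$. The symbols $c,C$ denote positive absolute constants, and $\tilde O$ hides logarithmic factors.

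**Definition 1.** A learner is *$\varepsilon$-correct* on a family of MDPs if, on each member, with probability at least $3/4$, its policy has value within $\varepsilon$ of optimal at a known start state.

**Results.** Take $S=A=n$ and a fixed rank bound $d\ge2$.

**Theorem 1 (Informal).** *In the discounted problem, the sample complexity is nearly linear in $n$ when $\gamma\sqrt\mu$ is below a constant, and quadratic when $\gamma\sqrt\mu\ge\sqrt6$.*

**Theorem 2 (Informal).** *In the finite-horizon problem, the sample complexity is $\min\{n^2,n\,\Theta(\mu)^H\}/\varepsilon^2$, up to logarithms and factors polynomial in $\mu$ and $H$. No bound of the form $\tilde O(n)\cdot\mathrm{poly}(d,H,1/\sigma,1/\varepsilon)$ is possible.*

Theorems 3–6 give the formal statements. Appendix A treats continuous states and actions.

### 2.1. Related work

Without structure, $\tilde O(SA/\varepsilon^2)$ calls suffice, up to a polynomial in $H$ or $1/(1-\gamma)$ (Azar et al. 2013, Sidford et al. 2018). Shah et al. (2020) replace $SA$ by $S+A$ when $Q^\star$ has low rank and suitable anchor states and actions are known. They also prove an analogue for Lipschitz problems. Their guarantees need a small discount factor, and they leave open whether this restriction can be removed.

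Sam et al. (2023) obtain linear dependence on $S+A$ and polynomial dependence on $H$ under any one of three additional assumptions: a suboptimality gap, low rank for all near-optimal policies, or low-rank rewards and transitions. Stojanovic et al. (2024) weaken the coherence requirements under low-rank assumptions that also extend beyond $Q^\star$.

The closest lower bound is that of Sam et al. (2023). They exhibit rank-one MDPs with two states and two actions that require $\Omega(4^H)$ samples if one of the four pairs may never be sampled. An unrestricted learner solves those instances with polynomially many samples. We build on their observation that a rank constraint lets errors in a row and a column combine at the crossing. Our instances hide the location of the crossing, so no restriction on the learner is needed.

Weisz et al. (2021) and Wang et al. (2021) prove exponential lower bounds when $Q^\star$ is linear in known features. Their MDPs are exponentially large, and the bounds do not exceed $S+A$. We borrow their use of a hidden optimal action whose signal decays geometrically over time. Balancing extrapolation against the discount appears in the offline example of Amortila et al. (2020). The hashing in Section 4.2 is a low-rank approximation of the identity (see Alon 2009), a tool that Du et al. (2020) use for misspecified models. Our instances have exactly low rank.

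Our completion step follows the adaptive sampling of Krishnamurthy and Singh (2013) and the spanners of Awerbuch and Kleinberg (2008). Its analysis uses a determinant potential familiar from ellipsoidal rounding (Khachiyan 1996).

## 3. The Discounted Problem

In this section we construct the hard instances, state the lower bound, and give an algorithm that works below the threshold.

### 3.1. A Family of Hard Instances

Let states and actions be the same set $\mathcal X$, divided into parts $\mathcal X_0,\mathcal X_1,\mathcal X_2$ of size $m$. Fix a state $\bot\in\mathcal X_2$ and a start state in $\mathcal X_0$. A *secret* is a pair $\theta\in\mathcal X_0\times\mathcal X_1$. For $k\in\{0,1\}$, let $\varphi_k$ be the indicator of $\mathcal X_k$ and $\psi_k$ the indicator of $\theta_k$. Given $\beta\ge2$, define
$$x_k=\varphi_k+(\beta-1)\psi_k,\qquad G(s,a)=x_0(s)x_1(a)+x_1(s)x_0(a),$$
$$R(s,a)=\sum_{k\in\{0,1\}}\big[(\beta-1)^2\psi_k(s)\psi_{1-k}(a)-\varphi_k(s)\varphi_{1-k}(a)\big].$$

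If $\varphi_k(s)\varphi_{1-k}(a)>0$, the pair $(s,a)$ leads to state $s$ with probability $\varphi_{1-k}(a)/2$ and to state $a$ with probability $\varphi_k(s)/2$. All remaining probability, from any pair, goes to $\bot$. This kernel does not depend on the secret. We take $\beta=2/\gamma$ and mean rewards $r=(4\varepsilon/\beta)R$.

**Theorem 3.** *Let $\gamma\in(0,1)$, $0<\varepsilon\le\gamma/16$, and $n=3m$ with $m\ge2$. Every member of this family satisfies*
$$\operatorname{rank}(Q^\star)=2,\qquad\kappa(Q^\star)=1,\qquad\mu(Q^\star)\le6/\gamma^2,\qquad\sigma(Q^\star)\ge2\gamma\varepsilon/3.$$
*With sign rewards, every $\varepsilon$-correct learner needs $N\ge c\gamma^2n^2/\varepsilon^2$. With deterministic rewards, it needs $N\ge n^2/36$.*

We note several consequences.

- For $\gamma\ge1/2$ and $\varepsilon=1/32$, all regularity parameters are absolute constants. For fixed $\gamma$, the bound matches the tabular upper bound in both $n$ and $\varepsilon$.
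- Known anchors do not help. Any point of $\mathcal X_0$ and any point of $\mathcal X_1$ index an antidiagonal $2\times2$ submatrix whose singular values are at least $\gamma^2\|Q^\star\|_\infty/4$.
- Every suboptimal action loses at least $2\varepsilon$. A constant suboptimality gap, which suffices for finite horizons (Sam et al. 2023), therefore does not suffice under discounting.
- Shifting the rewards into $[0,1]$ gives the same conclusion at rank three and changes the bound on $\sigma$ by a constant factor (Lemma 3).
- The instances have $Q^\star\ge0$, and among such instances rank two is the least possible. At rank one some constant policy is optimal, and all $A$ constant policies can be evaluated by rollouts.

#### 3.1.1. Proof sketch for Theorem 3

Maximizing $G$ over actions multiplies each row factor by $\beta$. The transition and the discount multiply it by $\gamma/2$. Since $\beta\gamma/2=1$, the next-state values reproduce the raised row and column exactly. The reward has to supply only their product, which is supported on the secret pair and its transpose. Each call therefore tests at most one of $m^2$ secrets.

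### 3.2. An Algorithm for Small Discount Factors

Suppose that $\|V-V^\star\|_\infty\le\tau$. Averaging $r+\gamma V(s')$ estimates any entry of $Q^\star$ with bias at most $\gamma\tau$. The following procedure completes a matrix from estimates with such arbitrary bounded errors.

> **Algorithm 1 (Adaptive completion).**
> **Input:** $d,\mu,\delta$, and access to estimates $F(s,a)$ with error at most $\eta$.
> 1. Draw a set $\Omega$ of $\lceil8\mu d\log(d/\delta)\rceil$ independent uniform actions. Query every state on $\Omega$. Set $I=\varnothing$.
> 2. Call a state $s$ *covered* if some $\alpha^s\in\mathbb R^I$ satisfies $\|\alpha^s\|_1\le2\sqrt d$ and
> $$\max_{a\in\Omega}\Big|F(s,a)-\sum_{i\in I}\alpha^s_iF(i,a)\Big|\le(4\sqrt d+1)\eta.$$
> While some state is not covered, add one such state to $I$.
> 3. Query the states in $I$ on all actions.
>
> **Output:** $\widehat Q(s,a)=\sum_{i\in I}\alpha_i^sF(i,a)$.

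Each coverage test is a linear program. Our learner alternates Algorithm 1 with the update $V=\max_a\widehat Q(\cdot,a)$ and finally acts greedily.

**Theorem 4.** *Suppose $Q^\star$, or every $Q_h^\star$, has rank at most $d$ and coherence at most $\mu$. Let $\varepsilon,\delta\in(0,1)$. With probability $1-\delta$, the learner returns a policy that is $\varepsilon$-optimal at every state, using*

1. *$\tilde O\big(d^3\mu(\mu S+A)/\varepsilon^2\big)$ calls in the discounted problem, provided $\gamma\le1/(56d\sqrt\mu)$;*
2. *$\tilde O\big(d(\mu S+A)(Cd^2\mu)^H/\varepsilon^2\big)$ calls in the finite-horizon problem.*

*Its running time is polynomial in $S$, $A$ and the number of calls.*

#### 3.2.1. Discussion of Theorem 4

Algorithm 1 multiplies the entrywise error by at most $14d\sqrt\mu$. It needs no anchors, no bound on the condition number, and no initial accuracy. Theorem 3 shows that the factor $\sqrt\mu$ in the resulting threshold cannot be improved by any learner. The two thresholds differ by a factor of order $d$, and we do not determine the exact dependence on the rank.

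## 4. The Finite-Horizon Problem

At the last step of a finite horizon, $Q^\star_H$ is the mean reward and can be sampled directly. A secret must therefore be faint at that step and grow as we move backward in time.

### 4.1. Bounded Coherence and Condition Number

We use the kernel of Section 3.1 with $\beta=\sqrt{2\mu/3}$ and arrange that $Q_h^\star$ is proportional to $(2/\beta)^hG$.

**Theorem 5.** *Let $\mu\ge6$, $H\ge1$, $0<\varepsilon\le1/(8\sqrt\mu)$, and $n=3m$ with $m\ge2$. There is a family of MDPs with $S=A=n$, sign rewards and a common kernel, in which every $Q_h^\star$ has rank two, condition number one and coherence at most $\mu$. On this family every $\varepsilon$-correct learner needs*
$$N\ge\frac c{\varepsilon^2}\min\Big\{\frac{n^2}\mu,\ n\Big(\frac\mu6\Big)^{H-1}\Big\}.$$

The two terms match the tabular bound and Theorem 4, respectively. For any fixed $\mu>6$, a horizon of order $\log n$ already removes the benefit of low rank.

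### 4.2. Large Singular Values

In Theorem 5, $\sigma(Q_h^\star)$ decays exponentially in $h$. This leaves room for a bound that is linear in $n$ and polynomial in $H$ and $1/\sigma$. The next theorem rules that out.

**Theorem 6.** *For all sufficiently large $n$ there is a family of MDPs with $S=A=n$, horizon $H\le C\log^2n$, sign rewards and common kernels, such that at every step*
$$\operatorname{rank}(Q_h^\star)=14,\qquad\|Q_h^\star\|_\infty\le1,\qquad\sigma(Q_h^\star)\ge1/17.$$
*On this family every $\frac12$-correct learner needs $N\ge cn^{3/2}$.*

#### 4.2.1. Proof sketch for Theorem 6

Perturbing both factors of a well-conditioned matrix by $b$ creates a product term of size only $b^2$. The mechanism of Section 3 is thus too weak when $b$ is small. We replace it in four steps.

1. **Add two signals.** Raise a secret row by $b$ and a secret column by $b/2$, so that their crossing rises by $3b/2$. The transitions supply the maximum of the two increments, which never exceeds $b$. A hidden reward supplies the remainder.
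2. **Hash.** Computing this maximum exactly would need one next state per pair. We take $q^3$ rows and $q^3$ columns and hash the $q^6$ pairs into $O(q^4)$ states.
3. **Absorb collisions.** Rows and columns are hashed independently, so the collision error has constant rank and entries $O(b/q)$. For $b\gtrsim1/q$, it is a sum of products of perturbations of size at most $b$. Such products fit exactly into a well-conditioned matrix.
4. **Repeat.** Restricting the column signal to subsets of rows, and averaging over the subsets, turns $b$ into $1.1b$. After $O(\log q)$ repetitions, a signal of size $1/q$ has constant size.

With $n\asymp q^4$, finding a hidden reward and detecting the initial signal each cost order $q^6\asymp n^{3/2}$ calls.

#### 4.2.2. Discussion of Theorem 6

The coherence and condition number in Theorem 6 are absolute constants. By Lemma 3, the result also holds for rewards in $[0,1]$, with rank 15, entries in $[0,H]$, constant $\sigma$ and accuracy $1/4$. Table 1 collects the regimes.

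**Table 1.** Dependence on $n$ at constant rank and small constant accuracy, ignoring logarithms and factors polynomial in $\mu$ and the horizon.

| Setting | Lower bound | Upper bound |
|---|---|---|
| Discounted, $\gamma\sqrt\mu\le1/(56d)$ | $n$ | $n$ |
| Discounted, $\gamma\sqrt\mu\ge\sqrt6$ | $n^2$ | $n^2$ |
| Finite horizon | $\min\{n^2,n(c\mu)^H\}$ | $\min\{n^2,n(Cd^2\mu)^H\}$ |
| Horizon $O(\log^2n)$, constant $\sigma$ | $n^{3/2}$ | $n^2$ |

The first lower bound is the usual one for bandits. The last row is not tight, and its correct exponent remains open.

## 5. Conclusion

An incoherent, well-conditioned, low-rank $Q^\star$ does not ensure sample complexity linear in the number of states and actions. In the worst case, a linear rate requires a small discount factor, a short horizon, or an additional assumption. We located the critical discount factor up to a constant at each fixed rank. The dependence of that threshold on the rank, and the case of very unequal $S$ and $A$, remain to be determined.

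# Appendices

## A. Continuous States and Actions

Let states and actions lie in $[0,1]^D$ with the supremum norm. For Lipschitz low-rank $Q^\star$ and small $\gamma$, Shah et al. (2020) improve the unstructured rate $\varepsilon^{-(2D+2)}$ to $\tilde O(\varepsilon^{-(D+2)})$. The following result shows that this rate does not extend uniformly to all discount factors.

**Theorem 7.** *Let $\gamma\in(0,1)$, $0<\varepsilon\le\gamma/256$ and $m=\lfloor\gamma/(128\varepsilon)\rfloor^D$. There is a family of discounted MDPs on $[0,1]^D$ with a common kernel in which $Q^\star$ has rank two and is 1-Lipschitz in each argument. Two fixed states and two fixed actions index a submatrix with both singular values equal to $\gamma^2\|Q^\star\|_\infty/4$. Every $\varepsilon$-correct learner needs $N\ge c\gamma^2m^2/\varepsilon^2$ with sign rewards, and $N\ge m^2/4$ with deterministic rewards.*

For fixed $\gamma$ and $D$, the bounds are $\Omega(\varepsilon^{-(2D+2)})$ and $\Omega(\varepsilon^{-2D})$. The hard family depends on $\varepsilon$, and its rewards and values have order $\varepsilon/\gamma$.

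## B. Proofs of the Basic Lower Bounds

We state three lemmas, derive Theorems 3, 5 and 7, and then prove the lemmas. Call an action *good* if its $Q^\star$-value at the start state is within $\varepsilon$ of the maximum. An $\varepsilon$-optimal policy must begin with a good action.

**Lemma 1 (Identification).** *Consider finitely many MDPs with mean rewards $r_\theta$, and a reference MDP with mean rewards $r_\varnothing$, all with the same transitions. Let $\theta$ be uniform, and suppose that each action is good with probability at most $1/2$. Let a learner be $\varepsilon$-correct on the family.*

*(a) Suppose all the models have sign rewards, and $|r_\theta(z)|\le1/2$ whenever $r_\theta(z)\ne r_\varnothing(z)$. If $\mathbb E_\theta(r_\theta(z)-r_\varnothing(z))^2\le\rho^2$ for every query $z$, then $N\ge1/(11\rho^2)$.*

*(b) Suppose rewards are deterministic. If $\mathbb P_\theta(r_\theta(z)\ne r_\varnothing(z))\le p$ for every query $z$, then $N\ge1/(4p)$.*

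**Lemma 2 (Product identity).** *Let $\varphi_0,\varphi_1:\mathcal X\to[0,1]$ satisfy $\varphi_0\varphi_1=0$ and vanish at $\bot$. Let $\psi_k:\mathcal X\to[0,1]$ attain the value 1 and vanish wherever $\varphi_k<1$. With $x_k,G,R$ and the kernel defined as in Section 3.1,*
$$G(s,a)=R(s,a)+\frac2\beta\,\mathbb E_{s'\sim P(\cdot\mid s,a)}\max_{a'}G(s',a').$$
*Moreover $|R|\le\beta^2$ and $\|G\|_\infty=\beta^2$. If $\varphi_k(s)=1$ and $\psi_{1-k}(a)=0$, then $\max_{a'}G(s,a')-G(s,a)\ge\beta/2$.*

**Lemma 3 (Shifting rewards).** *Let $Q$ be an $n\times n$ matrix of rank $d$ with at least $n/17$ zero rows and $n/17$ zero columns. For $t\ge1$, the matrix $Q'=Q+t\mathbf1\mathbf1^\top$ has rank $d+1$ and $\sigma(Q')\ge\min\{\sigma(Q),1/17\}/27$.*

Replacing each reward $r$ by $(1+r)/2$ replaces $Q^\star$ by $(Q^\star+t\mathbf1\mathbf1^\top)/2$, where $t=1/(1-\gamma)$ or $t=H-h+1$. It halves suboptimalities and preserves the information in the observations. This justifies our remarks about rewards in $[0,1]$.

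**Proof of Theorem 3.** Put $c_1=4\varepsilon/\beta$. Lemma 2 shows that $c_1G$ solves the Bellman equation, so $Q^\star=c_1G$. Also $|r|\le4\beta\varepsilon\le1/2$.

The vectors $x_0,x_1$ have disjoint supports and squared norm $m-1+\beta^2$. Hence $Q^\star$ has exactly two nonzero singular values, both equal to $c_1(m-1+\beta^2)$. It follows that
$$\sigma\ge\frac{c_1}3=\frac{2\gamma\varepsilon}3,\qquad\mu=\frac n2\cdot\frac{\beta^2}{m-1+\beta^2}\le\frac{3\beta^2}2=\frac6{\gamma^2}.$$

At the start state, every action other than $\theta_1$ loses at least $c_1\beta/2=2\varepsilon$. So each action is good with probability at most $1/m$.

Define the reference model by setting $\psi_0=\psi_1=0$ in $R$. At any query, the reward differs from the reference for at most one of the $m^2$ secrets, and then by at most $4\beta\varepsilon$. Apply Lemma 1 with $\rho^2=16\beta^2\varepsilon^2/m^2$ or $p=1/m^2$. ∎

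**Proof of Theorem 5.** Let $\beta=\sqrt{2\mu/3}\ge2$ and $c_h=(4\varepsilon/\beta)(2/\beta)^{h-1}$. Set $r_h=c_hR$ for $h<H$, and $r_H=c_HG$. All means are at most $4\beta\varepsilon\le1/2$ in absolute value.

Lemma 2 and backward induction give $Q_h^\star=c_hG$. The claims about rank, conditioning, coherence and good actions follow as in the preceding proof.

Again obtain the reference rewards by setting $\psi_0=\psi_1=0$. At a query with $h<H$, the mean squared difference is at most $16\beta^2\varepsilon^2/m^2$.

At step $H$, a query matches both coordinates of the secret with probability at most $1/m^2$, giving a difference of at most $4\beta\varepsilon$. It matches exactly one with probability at most $2/m$, giving a difference of at most $c_H\beta$. Lemma 1(a) therefore applies with
$$\rho^2=\frac{16\beta^2\varepsilon^2}{m^2}+\frac{32\varepsilon^2}m\Big(\frac6\mu\Big)^{H-1}.\qquad∎$$

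**Proof of Theorem 7.** Let $\beta=2/\gamma$ and $\Delta=8\beta\varepsilon$. Writing $s_1$ for the first coordinate of $s$, put
$$\varphi_0(s)=\min\{1,(2-4s_1)_+\},\qquad\varphi_1(s)=\min\{1,(4s_1-2)_+\}.$$
Choose $\bot$ with first coordinate $1/2$ and the start state with first coordinate $0$.

Each region $\{\varphi_k=1\}$ contains $m\ge2$ cubes of side $2\Delta$ with disjoint interiors. Let $\theta_k$ range over their centers, and set
$$\psi_k(s)=(1-\|s-\theta_k\|_\infty/\Delta)_+.$$
With $r=(4\varepsilon/\beta)R$, Lemma 2 gives $Q^\star=(4\varepsilon/\beta)G$. Its Lipschitz constant in either argument is at most $4\varepsilon(4+\beta/\Delta)\le1$.

Both functions $\psi_k$ vanish at points with first coordinate 0 or 1. One point of each kind indexes an antidiagonal submatrix with entries $4\varepsilon/\beta=\gamma^2\|Q^\star\|_\infty/4$.

A good action must lie inside the cube centered at $\theta_1$. Each query differs from the reference for at most one secret. Lemma 1 now applies exactly as for Theorem 3. ∎

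**Proof of Lemma 1.** Let $\mathcal L_\theta$ and $\mathcal L_\varnothing$ be the laws of the transcript and output. Under $\mathcal L_\varnothing$, the output is good for a uniform $\theta$ with probability at most $1/2$. Correctness therefore forces
$$\mathbb E_\theta\mathrm{TV}(\mathcal L_\varnothing,\mathcal L_\theta)\ge1/4.$$

For (a), the KL divergence of one reward observation is at most its $\chi^2$ divergence. Where the two means differ, this equals
$$\frac{(r_\theta-r_\varnothing)^2}{1-r_\theta^2}\le\frac43(r_\theta-r_\varnothing)^2.$$
The queries under $\mathcal L_\varnothing$ do not depend on $\theta$. The chain rule thus gives $\mathbb E_\theta\mathrm{KL}(\mathcal L_\varnothing\|\mathcal L_\theta)\le\frac43N\rho^2$. By Pinsker's and Jensen's inequalities, $1/16\le\frac23N\rho^2$.

For (b), couple the two runs until they first receive different rewards. A union bound along the reference run gives $\mathbb E_\theta\mathrm{TV}\le Np$. ∎

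**Proof of Lemma 2.** The functions $x_0,x_1$ are nonnegative, satisfy $x_0x_1=0$, and each have maximum $\beta$. Hence $\max_aG(s,a)=\beta(x_0(s)+x_1(s))$.

Suppose $\varphi_k(s)\varphi_{1-k}(a)>0$. Abbreviate $x=x_k(s)$, $\varphi=\varphi_k(s)$, $x'=x_{1-k}(a)$ and $\varphi'=\varphi_{1-k}(a)$. The expectation term equals $\varphi'x+\varphi x'$, and
$$xx'-\varphi'x-\varphi x'=(x-\varphi)(x'-\varphi')-\varphi\varphi'=R(s,a).$$
At all other pairs, each term of the identity is zero.

The bounds on $R$ and $G$ are immediate. Under the final hypothesis, $x_k(s)\ge1$ and $x_{1-k}(a)\le1$, so the loss is at least $\beta-1\ge\beta/2$. ∎

**Proof of Lemma 3.** Let $Z$ be the set of zero rows and $T=I-\mathbf1_{Z^c}\mathbf1_Z^\top/|Z|$. Then $TQ=Q$, $T\mathbf1=\mathbf1_Z$ and $\|T\|_2\le1+\sqrt{17}$. Define $Z',T'$ in the same way for columns. The matrix
$$TQ'T'^\top=Q+t\mathbf1_Z\mathbf1_{Z'}^\top$$
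is block diagonal. Its nonzero singular values are those of $Q$ together with $t\sqrt{|Z||Z'|}\ge n/17$. The claim follows because $T,T'$ are invertible and $(1+\sqrt{17})^2<27$. ∎

## C. Proof of the Upper Bound

Write $\Lambda=14d\sqrt\mu$.

**Lemma 4 (Completion).** *Let $Q$ have rank at most $d$, coherence at most $\mu$, and $\|Q\|_\infty\le B$. Let $0<\eta\le B$. With probability $1-\delta$ over $\Omega$, the following holds for all answers with error at most $\eta$: Algorithm 1 stops with $|I|\le5d\log(B/\eta)$, and $\|\widehat Q-Q\|_\infty\le\Lambda\eta$.*

**Proof of Theorem 4.** Each run of Algorithm 1 requests $\tilde O(d(\mu S+A))$ entries. We answer each request by averaging $r+\gamma V(s')$ over fresh calls. By Hoeffding's inequality and a union bound, the stated accuracies hold for all requests and all runs with probability $1-\delta$, at a logarithmic cost. We abort if $|I|$ exceeds the bound of Lemma 4.

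*Discounted problem.* Here $\gamma\le1/(4\Lambda)$, so $\|Q^\star\|_\infty\le2$. Start with $V=0$ and $\tau=2$.

Given $\|V-V^\star\|_\infty\le\tau\le2$, the averaged variables lie in $[-2,2]$. Thus $\tilde O(\Lambda^2/\tau^2)$ calls per entry give sampling error $\tau/(4\Lambda)$ and total error $\eta=\tau/(2\Lambda)$. Lemma 4 yields $\|\widehat Q-Q^\star\|_\infty\le\tau/2$, and the updated $V$ satisfies the same bound.

Halve $\tau$ and repeat until $\tau\le\varepsilon/4$. The greedy policy then loses at most $2\tau/(1-\gamma)\le\varepsilon$. Summing the geometric costs proves part 1.

*Finite horizon.* Set $\tau_h=(\varepsilon/4)(2\Lambda)^{1-h}$ and $V_{H+1}=0$. Suppose that $\|V_{h+1}-V^\star_{h+1}\|_\infty\le\tau_{h+1}$. Then $\tilde O(H^2/\tau_{h+1}^2)$ calls per entry give total error $\eta=2\tau_{h+1}$.

Lemma 4 with $B=H$ gives $\|\widehat Q_h-Q_h^\star\|_\infty\le\tau_h$, which continues the induction. The greedy policy loses at most $2\sum_h\tau_h\le\varepsilon$. Since $(2\Lambda)^2=784d^2\mu$ and powers of $H$ can be absorbed into $C^H$, part 2 follows. ∎

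**Proof of Lemma 4.** Let $\mathcal W$ be the row space of $Q$, of dimension $d'\le d$. The case $d'=0$ is trivial. Put $\nu=\mu d$, $M=2\sqrt d$ and $\|y\|_\Omega=\max_{a\in\Omega}|y_a|$.

*The sampled columns control the row space.* We use the matrix Chernoff bound (Tropp 2012, Theorem 1.1) in the following form. A sum of $k$ independent positive semidefinite $d'\times d'$ matrices, each with mean $I$ and norm at most $\nu$, has least eigenvalue below $k/2$ with probability at most $d'e^{-k/(8\nu)}$.

Apply this to $A\,W_aW_a^\top$ for the sampled actions. With probability $1-\delta$, the sample mean square of every $y\in\mathcal W$ is at least half its full mean square. Coherence bounds $\|y\|_\infty^2$ by $\nu$ times the full mean square. Hence
$$\|y\|_\infty\le\sqrt{2\nu}\,\|y\|_\Omega\qquad\text{for all }y\in\mathcal W.\tag{1}$$

*Error.* At termination, $y=Q_s-\sum_i\alpha_i^sQ_i$ lies in $\mathcal W$ and satisfies
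$$\|y\|_\Omega\le(2M+1)\eta+(M+1)\eta\le4M\eta.$$
By (1), the output error is at most $4M\eta\sqrt{2\nu}+M\eta\le7M\sqrt\nu\,\eta=\Lambda\eta$.

*Number of rows.* Let $\mathcal B$ be the unit ball of $\|\cdot\|_\Omega$ in $\mathcal W$, and let
$$K_I=\operatorname{conv}\big(\eta\mathcal B\cup\{\pm Q_i:i\in I\}\big).$$
If $Q_s\in MK_I$, then $Q_s$ is within $M\eta$ of a combination of the rows in $I$ whose coefficients have $\ell_1$ norm at most $M$. The answers add error at most $(M+1)\eta$, so $s$ is covered. Every added row therefore lies outside $MK_I$.

Fix coordinates on $\mathcal W$. Among second-moment matrices of probability measures on $\mathcal B$, let $\Gamma_0$ have the largest determinant. We maintain a positive definite second-moment matrix $\Gamma$ of a probability measure on $K_I$, starting with $\eta^2\Gamma_0$.

Let $Y$ be drawn from this measure. If $z^\top\Gamma^{-1}z\le1$, then
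$$z=\mathbb E\big[Y(Y^\top\Gamma^{-1}z)\big]\qquad\text{and}\qquad\mathbb E|Y^\top\Gamma^{-1}z|\le1,$$
so $z\in K_I$. Consequently an added row $z=Q_s$ satisfies $z^\top\Gamma^{-1}z>4d$.

On adding it, replace $\Gamma$ by $(1-t)\Gamma+tzz^\top$ with $t=1/(2d)$. The determinant is multiplied by
$$(1-t)^{d'}\Big(1+\frac t{1-t}z^\top\Gamma^{-1}z\Big)\ge\frac32.$$
Since $K_I\subset B\mathcal B$, the determinant never exceeds $B^{2d'}\det\Gamma_0$. Hence $|I|\le2d\log(B/\eta)/\log(3/2)\le5d\log(B/\eta)$. ∎

## D. Proof of the Lower Bound with Large Singular Values

We build the MDP backward in time and call each step a *layer*. A state *carries* a function of the secret if its optimal value equals that function for every secret.

Let $m=\lfloor n/16\rfloor$. Let $q$ be the largest power of two with $C_1q^4\le m$, where $C_1$ is a sufficiently large absolute constant. Put $L=q+1$. We take $n$ large enough that $L\ge80$ and $m/n\ge1/17$.

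**Hashing.** Let $\mathcal P$ be the space of the $q^3$ homogeneous quadratic polynomials in two variables over $\mathbb F_q$. Fix a representative $l$ of each of the $L$ points of the projective line, and a nonzero linear form $\ell_l$ vanishing at $l$. The secret consists of independent uniform $\theta_0,\theta_1\in\mathcal P$ and $\omega_0,\omega_1\in\mathbb F_q$.

Fix maps $\chi_1,\dots,\chi_J:\mathcal P\to\{0,1\}$, with $J=\lceil50\log q\rceil$, such that any two distinct polynomials agree under at most $3J/4$ of them. Random maps have this property with positive probability, by Hoeffding's inequality and $q^6e^{-J/8}<1$.

For $k\in\{0,1\}$, $s\in\mathcal P$, $z\in\mathbb F_q$, $v\le J$ and $i\in\{0,1\}$, define
$$e_k(s)=\mathbf1[s=\theta_k],\qquad X_k(l,z)=\mathbf1[\theta_k(l)=z],\qquad Y_k(v,i)=\mathbf1[\chi_v(\theta_k)=i],$$
$$u_k(s)=\max_lX_k(l,s(l)),\qquad w_k(s)=\max_l\mathbf1[s-\theta_k\in\mathbb F_q\ell_l^2],\qquad\bar X_k(s)=\frac1L\sum_lX_k(l,s(l)).$$

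**Layout of a layer.** The actions comprise fourteen classes $O_1,O_2,B_1,\dots,B_{12}$, each of $m$ identical actions, together with $q^3$ *active* actions indexed by $\mathcal P$. The remaining actions are null.

The states comprise fourteen *padding* classes $O_1',O_2',B_1',\dots,B_{12}'$, each of $m$ identical states, and at most $m$ *working* states. The remaining states are null.

Unless specified otherwise, a pair has mean reward zero and leads to a null state. Null states thus have value zero. Pairs in $O_i'\times O_i$ have reward 1. Pairs in $B_j'\times B_j$ have reward $\zeta_j\in\{-1,1\}$, with $\zeta_j=1$ by default.

The submatrix on the fourteen padding classes and fourteen action classes has fourteen singular values equal to $m$. Consequently
$$\operatorname{rank}(Q_h^\star)\le14\quad\Longrightarrow\quad\operatorname{rank}(Q_h^\star)=14\ \text{ and }\ \sigma(Q_h^\star)\ge1/17.\tag{2}$$

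**Ordinary states.** A working state is *ordinary* if we specify rewards and transitions for it only on $O_1$ and $O_2$. Its value is $\max\{0,E_1,E_2\}$, where $E_i$ is the $Q^\star$-value of class $O_i$.

An ordinary state can copy a value from the next layer or take the maximum of two such values. Given carriers of $bf$ and $bf'$ with $f,f'\in\{0,1\}$, it can also carry
$$\frac b2ff'=\max\Big\{0,\ -\frac b2+\frac{bf+bf'}2\Big\}.\tag{3}$$
A layer whose working states are all ordinary has at most fourteen distinct nonzero columns, so (2) applies. Whenever we add a layer, we use ordinary states to copy all values that are still needed.

**Lemma 5 (Collisions).** *There are coefficients $C_{ff'}$, indexed by $f,f'\in\{e,u,w\}$ and independent of the secret, such that $|C_{ff'}|\le3/L$ and*
$$\bar X_k(s)\bar X_{1-k}(a)-e_k(s)e_{1-k}(a)=\sum_{f,f'}C_{ff'}f_k(s)f'_{1-k}(a).$$
*Moreover $\bar X_k(s)\le2/L$ for $s\ne\theta_k$.*

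**Lemma 6 (Adding two signals).** *Let $3/L\le b\le1/2$, and suppose that a layer carries $b$ times each of the indicators $e,X,Y,u,w$. Fix $k$ and $v$, and put $g(s)=Y_k(v,\chi_v(s))$. Two further layers, with $O(q^4)$ new working states, produce carriers of*
$$T_{k,v}(s)=b\bar X_k(s)+\frac b2g(s)\big(1-\bar X_k(s)\big)+\frac b2e_k(s),\qquad s\in\mathcal P.$$
*Both layers have rank at most 14, and the new entries lie in $[-1,1]$. The transitions are independent of the secret. The only secret-dependent rewards are $\frac b2e_k(s)e_{1-k}(a)$, at pairs indexed by $(s,a)\in\mathcal P^2$.*

**Lemma 7 (Amplification).** *Let $3/L\le b\le1/2$. Given carriers of all $be_k(s)$, we can produce carriers of all $1.1\,be_k(s)$ using $O(\log q)$ further layers, each with $O(q^4)$ working states. Each layer either comes from Lemma 6 or has only ordinary working states whose rewards and transitions are independent of the secret.*

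**Proof of Theorem 6.** Put $b_0=3/L$. The last layer has ordinary states $(k,s,\omega)\in\{0,1\}\times\mathcal P\times\mathbb F_q$. On class $O_1$, such a state has mean reward $b_0\mathbf1[(s,\omega)=(\theta_k,\omega_k)]$. Binary trees of maxima over $\omega$ produce carriers of $b_0e_k(s)$.

Apply Lemma 7 until the amplitude $b$ first exceeds $1/2$. This takes $O(\log q)$ applications and leaves $b\le0.55$.

Split $\mathcal P$ into equal halves $\mathcal P_1,\mathcal P_2$, and use maxima to obtain carriers of $b\mathbf1[\theta_0\in\mathcal P_i]$. The start state is ordinary, and class $O_i$ leads to the $i$th of these carriers. At accuracy $1/2$, each action is good with probability at most $1/2$.

There are $O(\log^2q)$ layers, and all entries lie in $[-1,1]$. The working states fit when $C_1$ is large enough. Equation (2) gives the required rank and singular values.

For the reference model, set all secret-dependent mean rewards to zero. A query to the last layer has mean squared difference at most $b_0^2/q^4\le9/q^6$. A query to any other layer has mean squared difference at most $(1/4)^2/q^6$. All affected means lie in $[0,1/2]$. Lemma 1(a) yields $N\ge q^6/99\ge cn^{3/2}$. ∎

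**Proof of Lemma 5.** A nonzero polynomial in $\mathcal P$ that vanishes at $l$ factors as $\ell_l\ell'$ for some linear form $\ell'$. It has two projective roots unless $\ell'$ is a multiple of $\ell_l$, in which case it has one.

Thus for $s\ne\theta_k$, the polynomial $s-\theta_k$ has $2u_k(s)-w_k(s)\le2$ roots. At $s=\theta_k$, all of $e_k,u_k,w_k,\bar X_k$ equal 1. In both cases
$$\bar X_k=e_k+\frac{2u_k-w_k-e_k}L.$$
Multiply the identities for $k$ and $1-k$, and subtract $e_ke_{1-k}$. Each resulting coefficient has absolute value at most $2/L+4/L^2\le3/L$. ∎

**Proof of Lemma 6.** Abbreviate $x(s)=\bar X_k(s)$ and $y(a)=\bar X_{1-k}(a)$.

*The first new layer.* All its working states are ordinary. By (3), they can carry
$$b\max\Big\{X_k(l,z),\ \tfrac12Y_k(v,i)X_{1-k}(l',z')\Big\}\quad\text{for all }(i,l,z,l',z'),\tag{4}$$
$$\tfrac b2Y_k(v,i)X_{1-k}(l',z')\quad\text{for all }(i,l',z'),\tag{5}$$
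$$\tfrac b2g(s)f_k(s)\quad\text{for all }s\in\mathcal P,\ f\in\{e,u,w\}.\tag{6}$$
In (4), the two terms of the maximum use the two ordinary classes. The number of these states is $2L^2q^2+2Lq+3q^3=O(q^4)$.

*The active block of the second layer.* This layer has a *gate* state for each $s\in\mathcal P$. Its other working states are ordinary copies.

The active action $a$ at gate state $s$ has mean reward $\frac b2e_k(s)e_{1-k}(a)$. It draws $l,l'$ independently and uniformly, and moves to the state (4) indexed by $(\chi_v(s),l,s(l),l',a(l'))$. For $X\in\{0,1\}$ and $t\in[0,1]$, we have $\max\{X,t\}=X+(1-X)t$. So the $Q^\star$-value of this pair is
$$M(s,a)=bx(s)+\tfrac b2g(s)\big(1-x(s)\big)y(a)+\tfrac b2e_k(s)e_{1-k}(a).\tag{7}$$
Using $ge_k=e_k$ and Lemma 5, we obtain
$$M(s,a)=bx(s)+\tfrac b2g(s)y(a)-\tfrac b2\sum_{f,f'}C_{ff'}\,g(s)f_k(s)f'_{1-k}(a).$$
Therefore $M(s,a)=\sum_{j=1}^{12}\zeta_j\lambda_j(s)\xi_j(a)$, with the following factors and the convention $\operatorname{sign}(0)=1$.

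| Terms | $\zeta_j$ | $\lambda_j(s)$ | $\xi_j(a)$ |
|---|---|---|---|
| One term | $1$ | $bx(s)$ | $1$ |
| Two terms, $i\in\{0,1\}$ | $-1$ | $-\mathbf1[\chi_v(s)=i]$ | $\frac b2Y_k(v,i)y(a)$ |
| Nine terms, $(f,f')$ | $-\operatorname{sign}(C_{ff'})$ | $\frac b2g(s)f_k(s)$ | $\lvert C_{ff'}\rvert f'_{1-k}(a)$ |

*The borders.* We give the pair $(s,B_j)$ the value $\lambda_j(s)$, and the pair $(B'_j,a)$ the value $\xi_j(a)$. None of the rewards or transitions used for this depends on the secret.

- The entries $1$ and $-\mathbf1[\chi_v(s)=i]$ are paid as immediate rewards.
- For $bx(s)$, move to the carrier of $bX_k(l,s(l))$ with $l$ uniform.
- For $\frac b2Y_k(v,i)y(a)$, move to the state (5) indexed by $(i,l',a(l'))$ with $l'$ uniform.
- For $\frac b2g(s)f_k(s)$, move to the corresponding state (6).
- For $|C_{ff'}|f'_{1-k}(a)$, move to the carrier of $bf'_{1-k}(a)$ with probability $|C_{ff'}|/b$, and otherwise to a null state. This is a valid probability because $b\ge3/L$.

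*Rank.* Let $K=\operatorname{diag}(\zeta_1,\dots,\zeta_{12})$, and let $\lambda,\xi$ be the matrices with columns $\lambda_j,\xi_j$. Consider the gate states and the classes $B'_j$, against the active actions and the classes $B_j$. Up to repeated rows and columns, this block is
$$\begin{pmatrix}\lambda K\xi^\top&\lambda\\ \xi^\top&K\end{pmatrix}=\begin{pmatrix}\lambda\\K\end{pmatrix}\begin{pmatrix}K\xi^\top&I\end{pmatrix},$$
so it has rank at most 12. All other nonzero entries of the layer lie in the two column classes $O_1,O_2$. The layer therefore has rank at most 14. The new entries lie in $[-1,1]$, since $0\le M\le3b/2$ and every factor in the table is bounded by 1 in absolute value.

*Values.* In (7), both $y(a)$ and $e_{1-k}(a)$ have nonnegative coefficients. Both attain their maximum 1 at $a=\theta_{1-k}$, so $\max_aM(s,a)=T_{k,v}(s)$. This value is at least $\max\{0,\,bx(s),\,\frac b2g(s)\}$, and hence at least every $\lambda_j(s)$. No other action does better, so the gate state carries $T_{k,v}(s)$. ∎

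**Proof of Lemma 7.** Each $X_k(l,z)$ and each $Y_k(v,i)$ is a maximum of the indicators $e_k(s)$ over a known set. The same holds for the indicator that $\theta_k$ lies in a given coset of $\mathbb F_q\ell_l^2$. These sets form $2L+J$ partitions of $\mathcal P$, so their total size is $O(q^4)$. Each $u_k(s)$ and $w_k(s)$ is then a maximum of $L$ values already computed.

Binary trees of ordinary states therefore produce all inputs to Lemma 6, at amplitude $b$, in $O(\log q)$ layers of width $O(q^4)$.

Apply Lemma 6 successively to the $2J$ pairs $(k,v)$, copying the inputs and all earlier outputs. This uses $4J$ layers. The width remains $O(q^4)$ because there are only $2Jq^3$ outputs.

Finally, for each $(k,s)$, add an ordinary state whose class $O_1$ has mean reward $-0.4b$ and moves to the carrier of $T_{k,v}(s)$ with $v$ uniform.

If $s=\theta_k$, every $T_{k,v}(s)$ equals $3b/2$, and the new state has value $1.1b$. If $s\ne\theta_k$, Lemma 5 and the choice of the maps $\chi_v$ give
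$$\frac1J\sum_vT_{k,v}(s)\le\frac{2b}L+\frac b2\cdot\frac34\le0.4b,$$
and the new state has value zero. It therefore carries $1.1\,be_k(s)$. ∎
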